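# Doubly Robust Estimation of Model Performance under Covariate Shift when the Nuisance Functions Have Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a prediction model's risk in a target population from which only covariates are available. The remainder of the doubly robust estimator of Morrison et al. is bounded by a product of two nuisance estimation errors. We replace these errors by penalized approximation errors for the best members of a library of kernels. The best members need not be known, the size of the library enters only through its logarithm, and no covariate density is required. Suppose both nuisance functions are $\alpha$-smooth functions of $t$ unknown linear combinations of $d\le n$ sub-Gaussian covariates, with $\alpha\ge t/4$. We show that the minimax rate is then $n^{-1/2}+(\sqrt d/n)^{4\alpha/(4\alpha+t)}+d/n$, up to logarithmic factors. For deep compositions of smooth functions, we obtain a polynomial improvement over the product rate and its recent black-box refinements. In both settings, efficient inference can be possible when neither nuisance function is estimable at rate $n^{-1/4}$.

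## 1 Introduction

A prediction model is often deployed in a population whose covariate distribution differs from that of the population supplying the outcome data. Its expected loss must then be transported from one population to the other [1, 2]. Morrison et al. [1] proposed a doubly robust estimator that combines a model for the conditional loss with a model for membership in the source population. Their main theorem gives consistency when either model is correct. It also bounds the remainder of an asymptotic representation by the product of the two $L_2$ errors. Cross-fitting removes their Donsker condition [3], and the product cannot be improved if the two error rates are all that is known [4, 5]. The theorem therefore gives no $\sqrt n$ inference when both errors exceed $n^{-1/4}$.

Two lines of work improve on the product. The first uses a basis, fixed in advance, that approximates the nuisance functions. Higher-order influence functions [6, 7] give $\sqrt n$ inference for $\alpha$- and $\beta$-smooth functions of $t$ known variables when $\alpha+\beta>t/2$, and this threshold is sharp [8]. Fitting undersmoothed nuisance estimators on separate samples gives related gains [9]. These results do not cover the common situation in which the relevant features must themselves be learned.

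The second line treats the learner as a black box [10–12]. For the partially linear model, Gu [11] obtains the rate $n^{-1/2}+a_1a_2+s^2$, with extensions to other functionals. Here $a_1,a_2$ are the approximation errors of the learner and $s$ is its stochastic error. This is optimal in the worst case over learners, but $\sqrt n$ inference still needs $s=o(n^{-1/4})$. Calibration methods [13, 14] relax the product condition under further assumptions on the fitted functions.

Here, we obtain the gains of a well-chosen basis without knowing which basis to choose. Theorem 1 sharpens the representation in [1] for a library that may contain exponentially many kernels. Theorem 2 uses it to determine the minimax rate for multi-index models of growing dimension. Theorem 3 applies it to the composition models used in the theory of deep networks. To our knowledge, these are the first efficiency guarantees for either class in the range where both regression rates are slower than $n^{-1/4}$.

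Several ingredients are borrowed. Separate samples for the two nuisance functions come from [9]. Comparing candidates through auxiliary estimators indexed by pairs is an idea of Goldenshluger and Lepski [15], and Cui and Tchetgen Tchetgen [16] use a different min–max rule for doubly robust functionals. Averaged kernel stochastic gradient descent, and its comparison with a linear noise recursion, appear in [17]. Our concentration argument combines Marton's conditioning device [18] with the counting argument of Kővári, Sós and Turán [19]. The lower bound follows the mixture constructions in [8, 20].

## 2 Identification of the target population risk

### 2.1 Setup and target of inference

Let $D=1$ indicate the source population and $D=0$ the target population. We observe independent copies $O_1,\dots,O_n$ of $O=(X,D,DY)\sim P$. In a non-nested design, $P$ is the law of the sampled units. Both $P$ and the covariate space may change with $n$.

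The prediction model $g$ is fixed and uses a subvector $X^*$ of $X$. We write $L=L(Y,g(X^*))$ for its loss. The target parameter is $\psi=\mathrm E[L\mid D=0]$. Define

$$
h(X)=\mathrm E[L\mid X,D=1],\qquad p(X)=\Pr[D=1\mid X],\qquad w=\frac{1-p}{p},\qquad \tau=\Pr[D=0].
$$

We use the inner product $\langle f,f'\rangle=\mathrm E[Df(X)f'(X)]$ and its norm $\|\cdot\|$. Both always refer to $P$.

### 2.2 Identification analysis

We keep the identifiability conditions of [1, 2] throughout.

- **A1.** $Y$ is independent of $D$ given $X$.
- **A2.** $p(X)>0$ almost surely.

They give $\tau\psi=\langle w,h\rangle$. For bounded functions $w',h'$, put

$$
H(w',h')=(1-D)h'(X)+Dw'(X)\{L-h'(X)\}.
$$

Conditioning on $X$ shows that

$$
\mathrm E[H(w',h')]=\tau\psi-\langle w'-w,h'-h\rangle. \tag{1}
$$

The nonparametric efficient influence function is $\chi=\tau^{-1}\{H(w,h)-(1-D)\psi\}$ [1, Appendix A.1]. We write $V=\mathrm E[\chi^2]$.

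By (1), the usual doubly robust estimator with nuisance estimates $\tilde h,\tilde w$ has a scaled remainder of order at most

$$
\sqrt n\,\|\tilde h-h\|\,\|\tilde w-w\|. \tag{2}
$$

The bound in [1] is printed with squared norms. The Cauchy–Schwarz step in its proof gives (2), so we compare with (2).

## 3 Estimation of the target population risk

### 3.1 Estimators of the nuisance functions

For a positive semidefinite kernel $K$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|_K$, and let $K_x=K(x,\cdot)$. All kernels are measurable and their spaces separable. The analyst chooses a library $K_1,\dots,K_M$, a penalty $\lambda>0$, and a bound $B\ge2$. For a function $r$, define

$$
A_\lambda(r)^2=\min_{j\le M}\ \inf_{f\in\mathcal H_{K_j},\ \|f\|_\infty\le 2B}\left\{\|r-f\|^2+\lambda\|f\|_{K_j}^2\right\}.
$$

Taking $f=0$ shows that $A_\lambda(r)\le\|r\|$.

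Assume $n=4m$, discarding at most three observations, and split the data into four folds of size $m$. On fold 1, compute initial estimates $\tilde h,\tilde w$ by any method. Setting both to zero is allowed.

We refine an initial estimate $\tilde u$ of $u\in\{h,w\}$ by one pass of projected stochastic gradient descent through a fold. Let $Z=DL$ if $u=h$ and $Z=1-D$ if $u=w$, so that $\mathrm E[Z\mid X]=p(X)u(X)$. Given a kernel $K$, let $\Pi$ be the projection in $\mathcal H_K$ onto the closed convex set $\{f:\|f\|_\infty\le3B\}$. With $\eta=1/(m\lambda)$ and $f_0=0$, set

$$
e_i=Z_i-D_i\{\tilde u(X_i)+f_{i-1}(X_i)\},\qquad
f_i=\Pi(f_{i-1}+\eta e_iK_{X_i}),\qquad
\hat u=\tilde u+\frac1m\sum_{i=0}^{m-1}f_i. \tag{3}
$$

For every pair $j,j'\le M$, apply (3) with $K=(K_j+K_{j'})/2$. Use fold 2 to obtain $\hat h_{jj'}$ and fold 3 to obtain $\hat w_{jj'}$.

### 3.2 Min–max doubly robust estimator

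Let $\mathbb P_4$ denote the average over fold 4, and compute

$$
\widehat\Psi=\min_{j,k}\ \max_{j',k'}\ \mathbb P_4H(\hat w_{kk'},\hat h_{jj'}). \tag{4}
$$

Repeat the construction for the four cyclic rotations of the folds. The estimator $\hat\psi$ is the average of the four values of $\widehat\Psi$, divided by $\hat\tau=n^{-1}\sum_i(1-D_i)$. Using the first rotation, we estimate $V$ by

$$
\hat V=\hat\tau^{-2}\min_{j,k}\ \max_{j',k'}\ \mathbb P_4\{H(\hat w_{kk'},\hat h_{jj'})-(1-D)\hat\psi\}^2.
$$

Both estimators are set to zero if $\hat\tau=0$.

The reason for (4) is that averaging a good kernel with any other kernel leaves a good kernel. The array in (4) therefore has an entire row and an entire column of accurate entries. Its min–max value is then accurate, even when the data cannot reveal which kernels are good.

### 3.3 Asymptotic properties of the estimator

We use three assumptions.

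- **C1.** $0\le L\le B$, $w\le B$, $\tau\ge1/B$, and the initial estimates take values in $[0,B]$.
- **C2.** Each kernel $K$ in the library has $K(x,x)\le1$. For each such $K$, the covariate space can be split into at most $N$ sets, on each of which $\|K_x-K_{x'}\|_K\le1/n$.
- **C3.** $\lambda\ge C_0\log(nN)/n$, where $C_0$ is a sufficiently large constant depending only on $B$.

Only C1 restricts $P$. Assumption C2 holds with $\log N=O(\log n)$ for the usual kernels applied to a bounded feature vector of fixed dimension, however complicated that vector is as a function of $X$.

Let $a_h$ and $a_w$ be the largest values of $A_\lambda(h-\tilde h)$ and $A_\lambda(w-\tilde w)$ over the four rotations. Put

$$
\varepsilon=\sqrt{\log(nM)/n}.
$$

The following results are proved in Appendix A.

**Theorem 1.** *Suppose C1 through C3 hold.*

1. *(Consistency) If $\varepsilon\to0$ and $\min(a_h,a_w)\to0$ in probability, then $\hat\psi-\psi\to0$ in probability.*

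2. *(Representation) We have*
$$
\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\chi(O_i)+Re.
$$
*For a constant $C$ depending only on $B$, with probability at least $1-Cn^{-3}$,*
$$
|Re|\le C\sqrt n\,(a_h+\varepsilon)(a_w+\varepsilon)+C\,\frac{\varepsilon}{\sqrt\lambda}. \tag{5}
$$

3. *(Efficient inference) Suppose $a_h$, $a_w$ and the right side of (5) tend to zero in probability, and $V$ is bounded away from zero. Then $\hat V/V\to1$ in probability and $\sqrt{n/\hat V}\,(\hat\psi-\psi)\to N(0,1)$ in distribution.*

To compare (5) with (2), suppose $\log N=O(\log n)$ and take $\lambda=\varepsilon^2\log n$. The last term of (5) then vanishes asymptotically. If the initial errors are at least $\varepsilon$, the first term is at most a constant times (2).

It can be much smaller. The squared error of a kernel regression consists of an approximation term and a variance term, and the latter can be of order $1/(n\lambda)$. A product of two regression errors pays this variance in full. Bound (5) pays only its square root, multiplied by the cost $\varepsilon$ of searching the library. This permits much more undersmoothing.

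## 4 Nuisance functions with unknown structure

We use zero initial estimates in this section. The $C^\alpha$ norm of a function is the largest of the supremum norms of its derivatives of order less than $\alpha$ and the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of those of order $\lceil\alpha\rceil-1$. Constants may depend on the fixed parameters of a model, but not on $n$ or $d$.

### 4.1 Multi-index models

Fix $t$ and let $t\le d\le n$. Let $\mathcal P_d(\alpha,\beta)$ be the set of laws of $(X,D,DL)$ that satisfy C1 and the following two conditions.

- $X\in\mathbb R^d$ and $\mathrm E\exp\{(v^\top X)^2/4\}\le2$ for every unit vector $v$.
- $h(x)=f_h(U_h^\top x)$ and $w(x)=f_w(U_w^\top x)$. Here $U_h,U_w$ are $d\times t$ matrices with unit columns, $\|f_h\|_{C^\alpha(\mathbb R^t)}\le B$, and $\|f_w\|_{C^\beta(\mathbb R^t)}\le B$.

The two matrices are unknown, may differ, and need not be sparse.

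**Theorem 2.**

1. *Let $0<\alpha,\beta\le t/2$ and $d\le n^\rho$, where $(1-\rho)(\alpha+\beta)>t/2$. There are a library and a penalty, not depending on $\alpha$ or $\beta$, for which $Re\to0$ in probability uniformly over $\mathcal P_d(\alpha,\beta)$. The conclusions of Theorem 1(3) hold if $V$ is bounded away from zero.*

2. *Let $\alpha\ge t/4$ and*
$$
R_n=\frac1{\sqrt n}+\left(\frac{\sqrt d}{n}\right)^{4\alpha/(4\alpha+t)}+\frac dn .
$$
*For all large $n$,*
$$
cR_n\ \le\ \inf_{\check\psi}\ \sup_{P\in\mathcal P_d(\alpha,\alpha)}\mathrm E|\check\psi-\psi|\ \le\ R_n(\log n)^C,
$$
*where the infimum is over all estimators. The upper bound is attained by $\hat\psi$ truncated to $[0,B]$.*

For fixed $d$, Part 1 requires $\alpha+\beta>t/2$, which is the threshold for known indices [8]. When $t/4<\alpha=\beta\le t/2$ and $d\asymp n^\rho$, the two parts locate the boundary. Efficient estimation is possible if $\rho<1-t/(4\alpha)$, and the $\sqrt n$ rate is unattainable if $\rho>1-t/(4\alpha)$.

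For example, consider Lipschitz functions of three indices. Their regression rate is at best $n^{-1/5}$, so the product bound is at best $n^{-2/5}$. Theorem 2 gives efficient inference with $n^\rho$ covariates for every $\rho<1/4$. The lower bound also shows that the last term of (5) cannot be dropped.

### 4.2 Hierarchical composition models

Let $X\in[-B,B]^d$ with $d\le n$, and fix $\alpha>1$, $0<\gamma\le1/2$ and an integer $N_0$. Consider a rooted tree with at most $N_0$ nodes. Each leaf outputs a coordinate of $x$. Each internal node $v$, with $t_v$ children, applies a function $f_v$ to their outputs. We require $f_v$ to have norm at most $B$ in $C^{\max(\alpha,\gamma t_v)}(\mathbb R^{t_v})$.

Let $\mathcal F(\alpha,\gamma)$ be the class of functions computed at the roots of such trees. Every component thus has smoothness at least $\alpha$ and a ratio of smoothness to dimension at least $\gamma$. The tree and the components are unknown.

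**Theorem 3.** *Put*
$$
\theta=\frac{\alpha}{2\alpha-1}<1,\qquad \kappa=\min\left\{2\gamma,\ \frac{4\gamma}{4\gamma+1+\theta}\right\}.
$$
*There are a library and a penalty with the following property. For all large $n$ and every $P$ satisfying C1 with $h,w\in\mathcal F(\alpha,\gamma)$,*
$$
|Re|\le n^{1/2-\kappa}(\log n)^C
$$
*with probability at least $1-Cn^{-3}$. If $\gamma>(1+\theta)/4$ and $V$ is bounded away from zero, the conclusions of Theorem 1(3) hold.*

Deep networks estimate such functions at rate $n^{-\gamma/(2\gamma+1)}$ up to logarithms [21], so the product rate is $n^{-2\gamma/(2\gamma+1)}$. A network of effective size $k$ has approximation error $k^{-\gamma}$ and squared stochastic error $k/n$ [10]. The bound of [11] therefore gives the same exponent, and both approaches need a smoothness-to-dimension ratio above $1/2$.

Our exponent $\kappa$ exceeds $2\gamma/(2\gamma+1)$ for every $\alpha>1$ and $0<\gamma\le1/2$. The sufficient threshold for efficiency falls to $5/12$ when $\alpha=2$ and to $2/5$ when $\alpha=3$. This is compatible with the lower bound in [11], whose hard instances are sparse linear models.

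## 5 Discussion

The product condition charges for the full variance of both nuisance estimators. Theorem 1 shows that much of this cost can be avoided even when the features are unknown. The estimator needs only that suitable kernels occur somewhere in the library.

There are limits to the result. We assume independent sampling, bounded loss and bounded weights, and we do not treat the survey design in [1]. The array in (4) has $M^4$ entries, so for exponentially large libraries we establish what is statistically attainable without giving a practical algorithm. Bound (5) contains the cross term $\varepsilon\max(a_h,a_w)$. The methods of [10, 11] remove the analogous term and can be better when one nuisance function is much easier than the other. Finally, we do not claim that the exponent in Theorem 3 is optimal, or that Theorem 2(1) is sharp when $\alpha\ne\beta$ and $d$ grows polynomially.

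## Appendix A: Proofs of the main results

We use three standard facts.

First, C1 gives $p\ge1/(1+B)$, so $\mathrm E[f(X)^2]\le(1+B)\|f\|^2$.

Second, if $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ in some Hilbert space, then $x\mapsto\langle v,\Phi(x)\rangle$ has $K$-norm at most the norm of $v$. In particular,

$$
\|f\|^2_{(K+K')/2}\le2\|f\|_K^2. \tag{6}
$$

Third, suppose real martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $v$. Freedman's inequality [22] says that their sum exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2v+2bz/3)\}$.

### A.1 The nuisance estimators under a change of measure

We bound the bias and mean squared error of (3) when the fold has an arbitrary, possibly dependent, law $Q$. Write $\mathrm{KL}(Q)$ for its Kullback–Leibler divergence from $P^m$.

**Lemma 1.** *Assume C1 through C3. Fix $\tilde u$ and $K=(K_j+K_{j'})/2$, and put*
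$$
a^2=n^{-1}+\inf_{f\in\mathcal H_K,\ \|f\|_\infty\le2B}\{\|u-\tilde u-f\|^2+\lambda\|f\|_K^2\}.
$$
*For every $Q$ with $\mathrm{KL}(Q)<\infty$,*
$$
\|\mathrm E_Q\hat u-u\|^2\le C\{a^2+\mathrm{KL}(Q)/n\},\qquad
\mathrm E_Q\|\hat u-u\|^2\le C\{a^2+\eta+\mathrm{KL}(Q)/n\}.
$$

*Proof:* Define $Tv=\mathrm E_P[Dv(X)K_X]$. For $f\in\mathcal H_K$,

$$
\langle Tv,f\rangle_K=\langle v,f\rangle,\qquad \|Tv\|_K\le\|v\|.
$$

As an operator on $\mathcal H_K$, $T$ is self-adjoint with spectrum in $[0,1]$. We have $|e_i|\le5B$. By C3, we may assume $\eta\le1/(5B)\le1/10$.

**Separating the change of measure:** Let $q_i$ be the conditional density of $O_i$ under $Q$ given the past, relative to $P$. Let $\mathrm E_{i-1}$ be the corresponding conditional expectation. Below, $\mathrm E_P$ integrates over $O_i\sim P$ with the past fixed. Put

$$
k_i=\mathrm E_P[q_i\log q_i],\qquad I_i=\mathbf 1\{q_i(O_i)\le2\}.
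$$

The chain rule gives $\sum_i\mathrm E_Qk_i=\mathrm{KL}(Q)$. The function $q\log q-q+1$ is at least $(q-1)^2/4$ on $[0,2]$ and at least $q/6$ on $(2,\infty)$. Therefore

$$
\mathrm E_P[(q_iI_i-1)^2]+\mathrm E_{i-1}[1-I_i]\le Ck_i. \tag{7}
$$

Define $\xi_i(x)=\mathrm E_P[(q_iI_i-1)e_i\mid X_i=x]/p(x)$. Then $\|\xi_i\|^2\le Ck_i$ by (7), and

$$
\mathrm E_{i-1}[I_ie_iK_{X_i}]=T(u-\tilde u-f_{i-1}+\xi_i). \tag{8}
$$

Let $\zeta_i=I_ie_iK_{X_i}-\mathrm E_{i-1}[I_ie_iK_{X_i}]$. These are martingale differences under $Q$, with $\|\zeta_i\|_K\le10B$. Since $q_iI_i\le2$, every fixed $f\in\mathcal H_K$ satisfies

$$
\mathrm E_{i-1}\langle f,\zeta_i\rangle_K^2\le C\|f\|^2=C\langle f,Tf\rangle_K. \tag{9}
$$

**Bounding the linear noise:** Put $S=\mathrm{Id}-\eta T$, $\nu_0=0$, and $\nu_i=S\nu_{i-1}+\eta\zeta_i$. Then

$$
\nu_i(x)=\eta\sum_{l=1}^i\langle S^{i-l}K_x,\zeta_l\rangle_K.
$$

The coefficients are deterministic, so $\mathrm E_Q\nu_i=0$. The summands are bounded by $10B\eta$. By (9), their conditional variances sum to at most

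$$
C\eta\sum_{l\ge0}\langle K_x,\eta TS^{2l}K_x\rangle_K\le C\eta,
$$

because $\sum_{l\ge0}y(1-y)^{2l}\le1$ for $0\le y\le1$. It follows that

$$
\mathrm E_Q\|\nu_i\|^2\le C\eta,\qquad Q\{|\nu_i(x)|>1/2\}\le2e^{-c/\eta}. \tag{10}
$$

Intersecting the two partitions from C2 gives at most $N^2$ sets on which $\|K_x-K_{x'}\|_K\le1/n$. Also $\|\nu_i\|_K\le10B\eta m\le n/2$, so $\nu_i$ varies by at most $1/2$ on each set. Let $\mathcal E=\{\max_{i\le m}\|\nu_i\|_\infty\le1\}$. By (10) and C3,

$$
Q(\mathcal E^c)\le2mN^2e^{-c/\eta}\le n^{-3}.
$$

**Bounding the remaining error:** Fix $f\in\mathcal H_K$ with $\|f\|_\infty\le2B$, and define

$$
z=u-\tilde u-f,\qquad r_i=\tilde u+f_i-u-\nu_i,\qquad \Delta_i=f_i-\nu_i-f=r_i+z.
$$

On $\mathcal E$, the function $f+\nu_i$ belongs to the set onto which $\Pi$ projects. Projection cannot increase the distance to it. Using (8) and the recursion for $\nu_i$, we obtain

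$$
\|\Delta_i\|_K\le\left\|\Delta_{i-1}-\eta T(r_{i-1}-\xi_i)+\eta(1-I_i)e_iK_{X_i}\right\|_K.
$$

On $\mathcal E$ we also have $|\langle\Delta_{i-1},K_{X_i}\rangle_K|\le\|\Delta_{i-1}\|_\infty\le6B$. Expanding the square gives

$$
\begin{aligned}
\|\Delta_i\|_K^2
&\le\|\Delta_{i-1}\|_K^2-2\eta\langle r_{i-1}-\xi_i,r_{i-1}+z\rangle+2\eta^2\|r_{i-1}-\xi_i\|^2+C\eta(1-I_i)\\
&\le\|\Delta_{i-1}\|_K^2-\eta\|r_{i-1}\|^2+C\eta\{\|z\|^2+\|\xi_i\|^2+1-I_i\}.
\end{aligned}
$$

The second line uses $2\langle r,\xi-z\rangle\le\|r\|^2/2+2\|\xi-z\|^2$ and $\eta\le1/8$. Sum over $i$ and divide by $m\eta=1/\lambda$. Since $\Delta_0=-f$, on $\mathcal E$ we have

$$
\frac1m\sum_{i=0}^{m-1}\|r_i\|^2\le\lambda\|f\|_K^2+C\|z\|^2+\frac Cm\sum_{i=1}^m\{\|\xi_i\|^2+1-I_i\}.
$$

Off $\mathcal E$, the left side is at most $Cn^2$. Take expectations, use (7), and minimize over $f$ to get

$$
\frac1m\sum_{i=0}^{m-1}\mathrm E_Q\|r_i\|^2\le C\{a^2+\mathrm{KL}(Q)/n\}.
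$$

Finally, $\hat u-u=m^{-1}\sum_{i=0}^{m-1}(r_i+\nu_i)$. Both claims follow from Jensen's inequality, $\mathrm E_Q\nu_i=0$, and (10). ∎

### A.2 Concentration of the product term

**Lemma 2.** *Let $W$ and $W'$ be bounded Hilbert-valued functions of independent samples. Suppose that, for every law $Q$ of the first sample,*
$$
\|\mathrm E_QW\|^2\le a^2+\mathrm{KL}(Q)/n,\qquad \mathrm E_Q\|W\|^2\le a^2+\eta+\mathrm{KL}(Q)/n,
$$
*where the divergence is from that sample's true law. Suppose the same holds for $W'$ with $a'$ in place of $a$. For $y>0$ and $\delta=\sqrt{y/n}$, with probability at least $1-2e^{-y}$,*
$$
|\langle W,W'\rangle|\le16\max\{(a+\delta)(a'+\delta),\ \delta\sqrt\eta\}.
$$
*In addition, $\|W\|^2\le a^2+\eta+\delta^2$ with probability at least $1-e^{-y}$.*

*Proof:* Conditioning on an event of probability at least $e^{-y}$ produces a law with divergence at most $y$. If the last claim failed, conditioning on $\{\|W\|^2>a^2+\eta+\delta^2\}$ would therefore contradict the hypothesis.

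For the first claim, note that the hypotheses persist when $a$ and $a'$ are increased. Replace them by $a+\delta$ and $a'+\delta$, and then increase $a$ if necessary until $aa'\ge\delta\sqrt\eta$. It now suffices to prove the bound $16aa'$.

Suppose $\Pr[\langle W,W'\rangle>16aa']\ge e^{-y}$. Take $s=\lceil a'^2/\delta^2\rceil$ copies of the first sample and $s'=\lceil a^2/\delta^2\rceil$ copies of the second, all independent. Let $\mathcal G$ be the event that $\langle W_i,W'_j\rangle>16aa'$ for all $i\le s$ and $j\le s'$.

Apply Jensen's inequality twice, first conditioning on $W_1,\dots,W_s$ and then on $W_1'$. This gives

$$
\Pr[\mathcal G]\ge\Pr\left[\langle W_i,W'_1\rangle>16aa'\text{ for all }i\le s\right]^{s'}\ge e^{-yss'}.
$$

Let $Q$ be the joint law conditional on $\mathcal G$. Its marginal on the first $s$ samples has divergence at most $yss'$.

Write each $W_i$ as its conditional mean $\mu_i$ under $Q$, given the preceding copies of the first sample, plus a martingale difference. Apply the hypotheses to these conditional laws. By orthogonality of martingale differences and the chain rule for divergence, the average $\overline W$ satisfies

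$$
\mathrm E_Q\|\overline W\|^2
\le\frac2s\sum_{i=1}^s\mathrm E_Q\|\mu_i\|^2+\frac2{s^2}\sum_{i=1}^s\mathrm E_Q\|W_i\|^2
\le4\left(a^2+\frac\eta s+\delta^2s'\right).
$$

Our choices give $\eta/s\le\eta\delta^2/a'^2\le a^2$ and $\delta^2s'\le2a^2$. Hence $\mathrm E_Q\|\overline W\|^2\le16a^2$, and symmetrically $\mathrm E_Q\|\overline{W'}\|^2\le16a'^2$.

By Cauchy–Schwarz, $\mathrm E_Q\langle\overline W,\overline{W'}\rangle\le16aa'$. But this inner product exceeds $16aa'$ on $\mathcal G$, a contradiction. Replacing $W$ by $-W$ gives the other tail. ∎

### A.3 Proof of Theorem 1

**Asymptotic representation:** Consider one rotation and condition on fold 1. Let $j^*$ and $k^*$ attain the minima in $A_\lambda(h-\tilde h)$ and $A_\lambda(w-\tilde w)$. Fix any $j,k$, and write $\hat h=\hat h_{j^*j}$ and $\hat w=\hat w_{k^*k}$. These estimates are bounded and independent.

By (6) and Lemma 1, constant multiples of $\hat h-h$ and $\hat w-w$ satisfy the hypotheses of Lemma 2. Take $y=3\log(nM)$. With probability at least $1-4e^{-y}$,

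$$
|\langle\hat w-w,\hat h-h\rangle|\le C\omega,\qquad \omega=(a_h+\varepsilon)(a_w+\varepsilon)+\varepsilon\sqrt\eta, \tag{11}
$$

and

$$
\|\hat h-h\|+\|\hat w-w\|\le C(a_h+a_w+\sqrt\eta+\varepsilon). \tag{12}
$$

Now condition on folds 1 through 3. The variable $H(\hat w,\hat h)-H(w,h)$ is bounded. Its standard deviation is at most a constant times the left side of (12), and its mean is controlled by (1) and (11). Applying Freedman's inequality on fold 4 gives

$$
|\mathbb P_4H(\hat w,\hat h)-\mathbb P_4H(w,h)|\le C\omega, \tag{13}
$$

with total failure probability at most $6e^{-y}$. Thus (12) and (13) hold simultaneously for all $M^2$ pairs $(j,k)$ with probability at least $1-6n^{-3}$.

The nuisance estimates are symmetric in their two indices. Consequently,

$$
\min_{j,k}\mathbb P_4H(\hat w_{k^*k},\hat h_{j^*j})\ \le\ \widehat\Psi\ \le\ \max_{j,k}\mathbb P_4H(\hat w_{k^*k},\hat h_{j^*j}). \tag{14}
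$$

The lower bound uses $(j',k')=(j^*,k^*)$ in the inner maximum of (4). The upper bound uses $(j,k)=(j^*,k^*)$ in the outer minimum. Hence $|\widehat\Psi-\mathbb P_4H(w,h)|\le C\omega$.

Averaging over the rotations yields

$$
|\hat\tau(\hat\psi-\psi)-\tau\mathbb P_n\chi|\le C\omega,
$$

where $\mathbb P_n$ is the full-sample average. By Hoeffding's inequality, with probability at least $1-Cn^{-3}$,

$$
\hat\tau\ge\tau/2,\qquad |\hat\tau-\tau|+|\mathbb P_n\chi|\le C\sqrt{\log n/n}\le C\varepsilon.
$$

Therefore $|\hat\psi-\psi-\mathbb P_n\chi|\le C\omega$. Since $\eta=4/(n\lambda)$, this proves (5).

**Consistency:** We have $a_h,a_w\le B$ and $\eta\le1$. Under the conditions of Part 1, it follows that $\omega\to0$ in probability.

**Efficient inference:** On the events above, each of the $M^2$ pairs satisfies

$$
\left|\mathbb P_4\{H(\hat w,\hat h)-(1-D)\hat\psi\}^2-\tau^2\mathbb P_4\chi^2\right|
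\le C\{\mathbb P_4|\hat h-h|+\mathbb P_4|\hat w-w|+|\hat\psi-\psi|\}.
$$

The conditions of Part 3 imply $\varepsilon\to0$, and C3 implies $\eta\to0$. By (12), Hoeffding's inequality and a union bound, the right side tends to zero in probability uniformly over the pairs. The argument for (14) then gives $\hat V-V\to0$ in probability. Because $\chi$ is uniformly bounded, the Lindeberg central limit theorem and Slutsky's lemma complete the proof. ∎

### A.4 A kernel for Hölder functions

From now on, $\lesssim$ denotes an inequality up to a factor $C(\log n)^C$.

**Lemma 3.** *For each $t$ and $n$, there is a kernel $G^{(t)}$ on $\mathbb R^t$ with diagonal at most one and a $Cn$-Lipschitz feature map, with the following property. Let $0<\gamma\le1/2$, $1/n\le\lambda\le1$, $b\ge1$, and $\|f\|_{C^{\gamma t}}\le C$. Then some $f^\circ$ satisfies*
$$
\sup_{[-b,b]^t}|f-f^\circ|\le C\lambda^\gamma,\qquad \lambda\|f^\circ\|_{G^{(t)}}^2\lesssim b^t\lambda^{2\gamma}.
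$$

*Proof:* Take a compactly supported Lipschitz tensor-product wavelet basis with more than $t/2$ vanishing moments. Denote its level-$j$ functions by $\varphi_{jl}$. Omit the normalizing factor $2^{jt/2}$, and include the scaling functions at level zero. These functions are uniformly bounded, and at each level only boundedly many are nonzero at any point. By the standard wavelet coefficient bound for Hölder functions [23, Section 4.3],

$$
f=\sum_{j,l}c_{jl}\varphi_{jl},\qquad |c_{jl}|\le C2^{-j\gamma t}.
$$

With $J=\lceil\log_2n\rceil$ and a small constant $c$, put

$$
G^{(t)}(z,z')=\frac c{J+1}\sum_{j=0}^J\sum_l\varphi_{jl}(z)\varphi_{jl}(z').
$$

Its diagonal is at most one, and its feature map is $C2^J$-Lipschitz.

Let $f^\circ$ retain the terms with $2^{jt}\le1/\lambda$ whose supports meet $[-b,b]^t$. On that cube, the omitted terms sum to at most $C\lambda^\gamma$. At level $j$, at most $Cb^t2^{jt}$ terms are retained. Hence

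$$
\|f^\circ\|_{G^{(t)}}^2\le C(J+1)b^t\sum_{j:\,2^{jt}\le1/\lambda}2^{jt(1-2\gamma)}\lesssim b^t\lambda^{2\gamma-1}.\qquad∎
$$

### A.5 Proof of Theorem 2

**The library:** Take an $n^{-\log n}$-net of the unit sphere with at most $(3n^{\log n})^d$ points. For each $d\times t$ matrix $U$ with columns in this net, let $z_U(x)$ be $U^\top x$ with its coordinates truncated to $[-b,b]$, where $b=4\sqrt{\log n}$. Include the kernel $G^{(t)}(z_U(x),z_U(x'))$.

Then $\log M\le Cd\log^2n$, so $\varepsilon^2\lesssim d/n$. Partitioning $[-b,b]^t$ into cubes of side $c/n^2$ verifies C2 with $N\le n^C$.

Choose the columns of $U$ closest to those of $U_h$. The sub-Gaussian condition gives $\mathrm E|X|^2\le4d$, and it shows that truncation occurs with probability at most $2tn^{-4}$. Hölder continuity therefore gives $\|h-f_h\circ z_U\|\le C/n$.

Apply Lemma 3 to $f_h$. If $\lambda\to0$, the approximant $f_h^\circ\circ z_U$ is bounded by $2B$ for large $n$. The same argument applies to $w$. Thus, for $1/n\le\lambda\to0$,

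$$
a_h\lesssim\lambda^{\min(\alpha/t,\,1/2)},\qquad a_w\lesssim\lambda^{\min(\beta/t,\,1/2)}. \tag{15}
$$

**Efficiency:** Take $\lambda=\varepsilon^2\log n$. It satisfies C3 for large $n$, and it tends to zero because $\rho<1$. By (15), the first term of (5) is

$$
\lesssim n^{1/2-(1-\rho)(\alpha+\beta)/t},
$$

and the exponent is negative. The second term is $C/\sqrt{\log n}$. This proves Part 1.

**Minimax upper bound:** Let $\gamma=\min(\alpha/t,1/2)\ge1/4$ and $\lambda_*=(\sqrt d/n)^{2/(4\gamma+1)}$. Then $1/n\le\lambda_*\le n^{-1/3}$. Take $\lambda$ to be the larger of $\lambda_*$ and the lower limit in C3. Theorem 1 and (15) show that the truncated estimator has mean absolute error

$$
\lesssim n^{-1/2}+\lambda^{2\gamma}+\frac dn+\frac{\sqrt d}{n\sqrt\lambda}
\lesssim n^{-1/2}+\left(\frac{\sqrt d}n\right)^{4\gamma/(4\gamma+1)}+\frac dn.
$$

The right side is $R_n$ when $\alpha\le t/2$. When $\alpha>t/2$, use

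$$
(\sqrt d/n)^{2/3}=(n^{-1/2})^{2/3}(d/n)^{1/3}\le n^{-1/2}+d/n.
$$

**Minimax lower bound:** Let $X\sim N(0,\mathrm{Id}_d)$, and let $L=Y\in\{0,1\}$ be the Brier loss of $g=0$. For a function $F$ with $|F|\le1/4$, define $P_F$ by

$$
\Pr[D=0\mid X]=\frac{1+F}2,\qquad \Pr[D=1,Y=1\mid X]=\frac14,\qquad \Pr[D=1,Y=0\mid X]=\frac{1-2F}4.
$$

Then $h=1/\{2(1-F)\}$ and $w=(1+F)/(1-F)$. If $\mathrm EF=0$, then $\tau=1/2$ and

$$
\psi(P_F)-\psi(P_0)=\mathrm E\frac{F^2}{1-F}\ge\frac45\mathrm EF^2. \tag{16}
$$

Suppose $\mathrm EF\ge0$ and $F$ is a function of $t$ indices with sufficiently small $C^\alpha$ norm. Then $P_F\in\mathcal P_d(\alpha,\alpha)$. Each prior below satisfies these conditions when the constant $a_0>0$ is small.

For a prior on $F$, let $\mathcal L$ be the second moment under $P_0^n$ of the likelihood ratio of the mixture of the laws $P_F^n$. With $F,F'$ independent draws from the prior,

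$$
\mathcal L=\mathrm E_{F,F'}\left(1+\tfrac32\mathrm E_X[FF']\right)^n\le\mathrm E_{F,F'}\exp\left(\tfrac32n\,\mathrm E_X[FF']\right). \tag{17}
$$

If $\mathcal L\le2$, the mixture is within total variation distance $1/2$ of $P_0^n$. If also $\psi(P_F)-\psi(P_0)\ge\Delta$ for all $F$ in the prior's support, the usual reduction to testing gives minimax mean absolute error at least $\Delta/8$. We use three priors.

*First prior.* Take $F=a_0/\sqrt n$. Then $\mathcal L\le e^{3a_0^2/2}$. Since $h$ is constant, $\Delta\ge a_0/(2\sqrt n)$.

*Second prior.* Take

$$
F(x)=a_0\sqrt{d/n}\,\{\cos(v^\top x)-e^{-1/2}\},
$$

with $v$ uniform on $\{\pm d^{-1/2}\}^d$. Then $\mathrm EF=0$ and

$$
\mathrm E_X[FF']=\frac{a_0^2d}{en}\{\cosh(v^\top v')-1\}\le\frac{a_0^2d}n(v^\top v')^2.
$$

The variable $\sqrt d\,v^\top v'$ is a normalized sum of independent signs. Hence $\mathcal L\le(1-3a_0^2)^{-1/2}$. By (16), $\Delta\ge cd/n$.

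*Third prior.* Put $\gamma=\alpha/t$. If $d^{2\gamma+1}>n$, the middle term of $R_n$ is at most $d/n$ and we are done. Otherwise, set

$$
J=\left\lceil(n^2/d)^{1/(4\alpha+t)}\right\rceil,\qquad k=J^t,\qquad a=a_0J^{-\alpha}.
$$

Then $k\ge d$ and $n^2a^4/k\le a_0^4d$.

Let $d'=\lfloor d/t\rfloor$ and $M'=\lfloor e^{d'/16}\rfloor\ge\frac12e^{d/(32t)}$. Hoeffding's inequality and a union bound over random sign vectors give $M'$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $1/2$ in absolute value. For each vector, form a $d\times t$ matrix $U$ by placing it in $t$ disjoint coordinate blocks, one per column. Then $U^\top X$ is standard normal. For $U\ne U'$, the joint density of $(U^\top X,U'^\top X)$ is bounded by a constant.

Fix a nonzero smooth function $\Lambda$ supported in $(0,1)^t$. For $l\in\{0,\dots,J-1\}^t$, put $\Lambda_l(z)=\Lambda(Jz-l)-\Lambda(-Jz-l)$. These $k$ functions are odd and have disjoint supports. Choose $U$ uniformly from the $M'$ matrices, choose independent signs $\sigma_l$, and let

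$$
F(x)=a\sum_l\sigma_l\Lambda_l(U^\top x).
$$

As a function of the indices, $F$ has $C^\alpha$ norm at most $Ca_0$. Also $\mathrm EF=0$ and $\mathrm EF^2\ge ca^2$.

The exponent in (17) is $\sigma^\top\Theta\sigma'$, where

$$
\Theta_{ll'}=\tfrac32na^2\,\mathrm E[\Lambda_l(U^\top X)\Lambda_{l'}(U'^\top X)].
$$

If $U=U'$, then $\Theta$ is diagonal with entries at most $Cna^2/k$. The inequality $\cosh z\le e^{z^2/2}$ gives $\mathrm Ee^{\sigma^\top\Theta\sigma'}\le e^{Ca_0^4d}$.

If $U\ne U'$, the density bound gives $|\Theta_{ll'}|\le Cna^2/k^2$. The Frobenius norm thus satisfies $\|\Theta\|_{\mathrm F}^2\le Ca_0^4d/k\le Ca_0^4\le1/2$. The same inequality for $\cosh$ lets us replace each sign vector in turn by a standard normal vector, so

$$
\mathrm Ee^{\sigma^\top\Theta\sigma'}\le\det(\mathrm{Id}-\Theta^\top\Theta)^{-1/2}\le e^{\|\Theta\|_{\mathrm F}^2}\le e^{Ca_0^4}.
$$

Combining the two cases,

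$$
\mathcal L\le e^{Ca_0^4}+\frac{e^{Ca_0^4d}-1}{M'}\le e^{Ca_0^4}+2Ca_0^4d\,e^{Ca_0^4d-d/(32t)}.
$$

For small $a_0$, this is at most 2 uniformly in $d$. By (16), $\Delta\ge ca^2\ge c'(\sqrt d/n)^{4\alpha/(4\alpha+t)}$. The largest of the three lower bounds is at least a constant times $R_n$. ∎

### A.6 Proof of Theorem 3

We approximate every component coarsely and use a kernel for the first-order corrections. The construction resembles a neural tangent kernel [24].

Let $k=n^{\kappa/(2\gamma)}\le n$ and $\delta=k^{-\gamma\theta}$. A bounded $C^s$ ball on a fixed cube in $\mathbb R^t$ has a uniform $\delta$-net of logarithmic size at most $C\delta^{-t/s}$ [23, Section 4.3]. Choose such a net on $[-B,B]^{t_v}$ for each class of components, with its elements in that class. There are at most $Cd^{N_0}$ trees with labelled leaves. The number $M$ of trees whose components lie in the nets therefore satisfies

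$$
\log M\le C(\delta^{-1/\gamma}+\log n)\le C(k^\theta+\log n). \tag{18}
$$

**Linearization:** Fix $F\in\mathcal F(\alpha,\gamma)$. Replace each component $f_v$ by a net element $\tilde f_v$ within distance $\delta$. Let $F_v(x)$ and $z_v(x)$ be the output and input vector of node $v$ in the original tree. Let $\tilde F_v(x)$ and $\tilde z_v(x)$ be those in the new tree, and let $\tilde F$ be its root output.

All outputs lie in $[-B,B]$. The components are Lipschitz, so induction from the leaves gives $|z_v-\tilde z_v|\le C\delta$.

The function $r_v=f_v-\tilde f_v$ has bounded $C^\alpha$ norm and is at most $\delta$ in absolute value on the cube. The interpolation inequality on a cube,

$$
\|\nabla r\|_\infty\le C\|r\|_\infty^{1-1/\alpha}\|r\|_{C^\alpha}^{1/\alpha},
$$

shows that $|r_v(z_v)-r_v(\tilde z_v)|\le C\delta^{2-1/\alpha}$. The first-order Taylor expansion of $\tilde f_v$ at $\tilde z_v$ has error at most $C\delta^{\min(\alpha,2)}$. Since $1/\theta=2-1/\alpha\le\min(\alpha,2)$,

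$$
F_v-\tilde F_v=r_v(\tilde z_v)+\nabla\tilde f_v(\tilde z_v)^\top(z_v-\tilde z_v)+O(\delta^{1/\theta}).
$$

Substituting this identity recursively from the root gives, uniformly in $x$,

$$
F(x)=\tilde F(x)+\sum_vc_v(x)\,r_v(\tilde z_v(x))+O(k^{-\gamma}). \tag{19}
$$

The sum is over internal nodes. Each $c_v$ is the product of the partial derivatives along the path from $v$ to the root. It is bounded and depends only on the new tree.

**The library:** For each tree counted in (18), include the kernel

$$
K(x,x')=c\left\{\tilde F(x)\tilde F(x')+\sum_vc_v(x)c_v(x')\,G^{(t_v)}(\tilde z_v(x),\tilde z_v(x'))\right\},
$$

where the constant $c$ makes the diagonal at most one. Its feature map is a $Cn$-Lipschitz function of $(\tilde F(x),(c_v(x),\tilde z_v(x))_v)$, a bounded vector of bounded dimension. Hence C2 holds with $N\le n^C$.

Let $\lambda$ be the larger of $1/k$ and the lower limit in C3. Then $1/k\le\lambda\lesssim1/k$. In (19), replace each $r_v$ by its approximant from Lemma 3 and drop the error term. The resulting function $f$ satisfies

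$$
\|F-f\|_\infty\lesssim k^{-\gamma},\qquad \lambda\|f\|_K^2\lesssim\lambda+\lambda^{2\gamma}\lesssim k^{-2\gamma}.
$$

In particular, $\|f\|_\infty\le2B$ for large $n$. Applying this to $F=h$ and $F=w$ gives $a_h,a_w\lesssim k^{-\gamma}$.

By (18), $\varepsilon^2\lesssim k^\theta/n$. Theorem 1 now gives

$$
\frac{|Re|}{\sqrt n}\lesssim k^{-2\gamma}+\frac{k^\theta}n+\frac{k^{(1+\theta)/2}}n\lesssim k^{-2\gamma}=n^{-\kappa}.
$$

The last step uses $\theta<1$ and $k^{(4\gamma+1+\theta)/2}\le n$, which follows from the definition of $\kappa$. If $\gamma>(1+\theta)/4$, then $\kappa>1/2$, and Theorem 1(3) applies. ∎
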